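# Band-Pass Filtering by Cross-Sectional Averaging: Consistency, Sharp Error Bounds and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the low-pass component of a high-dimensional time series can be recovered in real time. Giovannelli, Lippi and Proietti state that smooth generalized principal components recover it exactly as the cross-section grows, with a fixed number of factors. We show that in their model no real-time linear estimator does so, and we prove a consistency theorem that replaces theirs. With $r$ static factors following a first-order autoregression driven by $q$ shocks, the relative error of their filter is at most $\pi^{-2}(q/r)\log(r/q)+O(q/r)$ in a large cross-section. The constant is sharp, and the optimal real-time filter has exactly half the error. From $T$ observations on sufficiently many series, a feasible cross-sectional filter attains the minimax rate $(q/r)\log(2r/q)+r/T$.

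## 1 Introduction

Monitoring the economy calls for a timely measure of growth that is free of short-run fluctuations. The ideal low-pass filter defines such a measure, but it requires observations that are not yet available.

Several remedies have been proposed. Baxter and King (1999) truncate the filter, and Christiano and Fitzgerald (2003) extend the series with forecasts. Valle e Azevedo and Pereira (2008) bring estimated factors into the latter approach. Altissimo et al. (2010) instead use only the current values of a large panel, in which leading series stand in for the missing future. Their smooth generalized principal components are the basis of the New Eurocoin indicator.

Giovannelli, Lippi and Proietti (2023), henceforth GLP, provide a theory for this method. Their Proposition 3 identifies the best estimator of the low-pass component among contemporaneous linear combinations of given rank. Their Proposition 4 states that it is consistent as the number of series $n$ diverges. The number of static factors $r$ is fixed, and is assumed to split into a low-pass and a high-pass part.

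We strengthen this theory in four ways, and correct it in doing so.

First, we compute the error for finite $n$, up to an explicit remainder (Proposition 1). With a fixed factor process, consistency is equivalent to a rank condition. GLP's autoregressive factors never satisfy it, so their Proposition 4 is false as stated.

Secondly, we prove consistency without any splitting assumption, allowing $r$ to grow (Proposition 2). It is sufficient that the current factors be, on average, almost predictable from those of the previous period. For first-order autoregressive factors this is also necessary, and we find the worst-case error with its exact leading constant.

Thirdly, we extend the comparison to all linear estimators that use the past. For first-order factors the best of them halves the error (Proposition 3). For a single series, under arbitrary dynamics, we obtain the best possible lower bound in terms of its low-pass variance and its one-step prediction error (Proposition 4).

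Finally, GLP's propositions take the second moments as known. We give a feasible filter and a matching minimax lower bound over all estimators, linear or not (Proposition 5).

Recent work on factor models deals with the error in extracting the factors (Barigozzi et al., 2026) and with weak static factors (Gersing et al., 2026). We know of no earlier rate or minimax bound for the cross-sectional low-pass filter. Our tools have older sources. When the factors are consecutive lags of one white noise, the relevant matrix is the prolate matrix, and the law $\pi^{-2}\log r$ is classical (Slepian, 1978; Landau and Widom, 1980; see Karnik et al., 2020, for explicit bounds). Hankel operators are a current tool in that literature (Marceca et al., 2026; Azimifard, 2026). For one shock, the matrix is a truncated Toeplitz operator, for which Strouse et al. (2017) and Miheisi and O'Loughlin (2024) prove first-order limit theorems. We also use the characteristic function of Sz.-Nagy and Foias (1970) and the spectral measure of a Toeplitz operator (Rosenblum, 1965).

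Section 2 sets out the model. Section 3 treats the cross-sectional filter, and Section 4 treats general real-time estimators. Section 5 considers finite samples and Section 6 concludes. The proofs are collected in the Appendix.

## 2 The Dynamic Factor Model

### 2.1 Specification

Let $x_t$ be a real, zero-mean, stationary process of dimension $n$, with
$$x_t=\chi_t+\xi_t,\qquad \chi_t=\Lambda F_t,\qquad \operatorname{Var}(F_t)=I_r .$$
The factors $F_t$ and the idiosyncratic component $\xi_t$ are orthogonal at all leads and lags.

Write $dm=d\theta/2\pi$ on $[-\pi,\pi]$. Spectral densities $S$ are normalized so that the autocovariances are $\Gamma_k=\int e^{\imath k\theta}S(\theta)\,dm$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm. The eigenvalues of $\Lambda'\Lambda$ are $\mu_1^\chi\ge\dots\ge\mu_r^\chi$, and $\Lambda^+=(\Lambda'\Lambda)^{-1}\Lambda'$.

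**Assumption A.** The matrix $\Lambda$ has rank $r$, $\Gamma_0^x$ is nonsingular, $S^\xi(\theta)\le KI_n$ for all $\theta$, and $M=\sup_\theta\operatorname{tr}S^F(\theta)$ is finite.

Note that $M\ge r$. We set
$$\epsilon=K/\mu_r^\chi,\qquad \delta=r-\|\Gamma_1^F\|^2 .$$
Pervasive factors have $\epsilon\to0$. The number $\delta$ is the total residual variance in the regression of $F_t$ on $F_{t-1}$.

In GLP, $F_t$ is a stable vector autoregression driven by $q$ shocks, and it does not change with $n$. Some of our results concern the first-order case.

**Assumption B.** $F_t=DF_{t-1}+Ru_t$, where $u_t\sim\mathrm{WN}(0,I_q)$, $q\le r$, and $D$ has spectral radius $\rho<1$.

In this case $DD'+RR'=I_r$ and $\delta=\|R\|^2\le q$. The trace of $S^F$ is the sum of the Poisson kernels at the eigenvalues of $D$, so $M\le r(1+\rho)/(1-\rho)$.

### 2.2 The low-pass component

Fix $0<\theta_c<\pi$, and let $B=[-\theta_c,\theta_c]$ and $\alpha=\theta_c/\pi$. The ideal gain $w=1_B$ has coefficients $w_0=\alpha$ and $w_k=\sin(k\theta_c)/(\pi k)$, with $\sum_kw_k^2=\alpha$. Define
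$$g_t=\sum_{k\in\mathbb Z}w_kF_{t-k},\qquad \phi_t=\Lambda g_t,\qquad \psi_t=\chi_t-\phi_t .$$
The target is $\phi_t$. Let
$$Q=\int_BS^F\,dm=\operatorname{Var}(g_t)=\mathrm E(g_tF_t'),$$
with eigenvalues $1\ge\nu_1\ge\dots\ge\nu_r\ge0$. Then $\Gamma_0^\phi=\Lambda Q\Lambda'$ and $\Gamma_0^\psi=\Lambda(I-Q)\Lambda'$. We call
$$\ell=\operatorname{tr}(Q-Q^2)=\mathrm E\|g_t-QF_t\|^2$$
the *leakage*.

Errors are measured in GLP's metric,
$$\mathcal L(\hat\phi_t)=\mathrm E\{(\hat\phi_t-\phi_t)'(\Gamma_0^x)^{-1}(\hat\phi_t-\phi_t)\}.$$
In this metric $\chi_t$ has mean square between $(1-\epsilon)r$ and $r$, so $\mathcal L/r$ is a relative error. Moreover,
$$\mathrm E(\hat\phi_{it}-\phi_{it})^2\le\operatorname{Var}(x_{it})\,\mathcal L,\qquad \mathrm E\|\hat\phi_t-\phi_t\|^2\le(\mu_1^\chi+K)\,\mathcal L .$$

## 3 Estimation of the low-pass component by smooth generalized principal components

### 3.1 The error in a finite cross-section

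Let $\mu_1^*\ge\dots\ge\mu_n^*$ and $z_1,\dots,z_n$ solve $\Gamma_0^\phi z_j=\mu_j^*\Gamma_0^xz_j$, with the $z_j$ orthonormal with respect to $\Gamma_0^x$. Put $Z_k=[z_1,\dots,z_k]$. GLP's estimator of rank $k$, and the projection they give as its limit, are
$$\tilde\phi_t^{(k)}=\Gamma_0^\phi Z_kZ_k'x_t,\qquad \bar\phi_t^{(k)}=\Gamma_0^xZ_kZ_k'x_t .$$
Let $k^*$ be the number of eigenvalues $\mu_j^*$ above $1/2$.

**Proposition 1.** *Under Assumption A, $(1-\epsilon)\nu_j\le\mu_j^*\le\nu_j$ for $j\le r$, and for every $k\le r$,*
$$\Big|\mathcal L(\tilde\phi_t^{(k)})-\ell-\sum_{k<j\le r}\nu_j^2\Big|\le r\epsilon. \tag{1}$$
*If $k^*\le k\le r$, then*
$$\mathcal L(\tilde\phi_t^{(k)})\le\mathcal L(\bar\phi_t^{(k^*)})\le2\ell+r\epsilon. \tag{2}$$

*Proof.* In Appendix A.1.

Keep the factor process fixed and let $\mu_r^\chi\to\infty$. By (1), the loss vanishes if and only if $Q$ is a projection and $k\ge\operatorname{rank}Q$. The first condition is the same as
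$$\operatorname{rank}\Gamma_0^\phi+\operatorname{rank}\Gamma_0^\psi=r. \tag{3}$$
Under (3) we obtain GLP's consistency statement, together with the rate $rK/\mu_r^\chi$.

**Remark 1.** GLP assume that $r=r_\phi+r_\psi$, and that the $r_\phi$-th eigenvalue of $\Gamma_0^\phi$ and the $r_\psi$-th eigenvalue of $\Gamma_0^\psi$ diverge. For autoregressive factors and $y\ne0$, the function $y'S^F(\theta)y$ has finitely many zeros. Hence $Q$ and $I-Q$ are positive definite, and all $r$ nonzero eigenvalues of both covariance matrices diverge. Their assumption then holds for every split, while (3) fails. The faulty step in their proof is the claim that the remaining eigenvalues of $\Gamma_0^\phi$ are bounded. If their assumption is read as (3), it excludes every model of their specification.

For example, $F_t=(u_t,u_{t-1})'$ and $\theta_c=\pi/6$ give $\mu_1^*\to1/6+1/(2\pi)\approx0.33$, whereas their proof requires the limit to be one.

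### 3.2 Consistency

Although (3) fails, it can hold approximately when there are many static factors per shock. The next proposition is our main result.

**Proposition 2.** *Let Assumption A hold.*

*(a) For any factor dynamics, $\ell\le\frac32M^{2/3}\delta^{1/3}$.*

*(b) Under Assumption B,*
$$\frac{\min(\alpha,1-\alpha)}{4}\,\delta\ \le\ \ell\ \le\ \frac q{\pi^2}\Big(\log\frac Mq+11\Big). \tag{4}$$

*(c) For all $1\le q\le r$, some process satisfying Assumption B has $M=r$ and*
$$\ell\ge\frac q{\pi^2}\max\Big\{\log\frac rq-\frac1{\sin\theta_c},\ 2\sin^2\theta_c\Big\}. \tag{5}$$

*(d) Consider any sequence of models with $K$ fixed, $\mu_r^\chi\to\infty$ and $M=O(r)$, and let $k^*\le k\le r$. If $\delta/r\to0$, then $\mathcal L(\tilde\phi_t^{(k)})/r$ and $\mathcal L(\bar\phi_t^{(k^*)})/r$ tend to zero. Under Assumption B, the condition $\delta/r\to0$ is also necessary for either conclusion, and*
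$$\frac1r\,\mathcal L(\tilde\phi_t^{(r)})\le\frac1{\pi^2}\,\frac qr\log\frac rq+O\Big(\frac qr\Big)+\frac K{\mu_r^\chi}.$$
*The constant $\pi^{-2}$ cannot be reduced.*

*Proof.* In Appendix A.3.

No distinct eigenvalues, strong factors or splitting of the factor space are required. Parts (b) and (c) show that, to leading order, pure lags of the shocks are the least favourable first-order dynamics with $M=O(r)$.

Part (a) covers other dynamics. If $F_t$ spans the current and first $s$ lagged values of any $q$-dimensional stationary process, then $\delta\le q$. The filter is therefore consistent when $q/r\to0$, provided $M=O(r)$ and $\mu_r^\chi\to\infty$.

**Remark 2.** A large $r/q$ is not sufficient by itself. Take $F_t=(u_t,u_{t-2},\dots,u_{t-2r+2})'$, a second-order autoregression with $q=1$ and $\delta=r$. Its spectral density has period $\pi$. For $\theta_c\le\pi/2$ this gives $Q\le I/2$, and so $\ell\ge\alpha r/2$.

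## 4 Minimum mean square estimation in real time

### 4.1 The gain from past cross-sections

A *real-time linear estimator* has entries in the closed linear span of $\{x_{js}:s\le t\}$. Let $\mathcal L^*$ be the smallest loss of such an estimator. Under Assumption B, put $G=\sum_{k\ge1}w_kD^k$ and
$$\check\phi_t=\Lambda\Big(G\Lambda^+x_t+\sum_{k\ge0}w_k\Lambda^+x_{t-k}\Big).$$
This is the forecast extension of Christiano and Fitzgerald, applied to the factors.

**Proposition 3.** *Let Assumption A hold.*

*(a) Under Assumption B,*
$$(1-\epsilon)\frac\ell2\le\mathcal L^*\le\mathcal L(\check\phi_t)\le\frac\ell2+\alpha M\epsilon .$$

*(b) Let $F_t$ be any fixed one-sided moving average of $q\le r$ shocks, and let $\mu_r^\chi\to\infty$. Then*
$$\limsup_{n\to\infty}\mathcal L^*\le\frac q{2\pi^2}\Big(\log\frac Mq+11\Big).$$

*Proof.* In Appendix A.4.

By (1) and part (a), the limiting error of the best cross-sectional filter is exactly twice the real-time optimum, whatever $D$, $R$ and $\theta_c$. Part (b) shows that, once past cross-sections are used, the logarithmic bound extends to autoregressions of every order, including that of Remark 2.

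### 4.2 A sharp bound for a single series

In this subsection we drop Assumptions A and B and allow any finite or countable number of series. The gain $w$ may be any even measurable function with values in $[0,1]$. We require only that $x_t=\phi_t+\psi_t+\xi_t$, with components that are stationary and orthogonal at all leads and lags, and that the spectral measure of $\phi_t$ be $w$ times that of $\chi_t=\phi_t+\psi_t$. This includes the rational gains that GLP also consider.

Let $\mathcal H_t$ be the closed span of $\{\chi_{js}:s\le t\}$. Fix a series $i$, scaled so that $\operatorname{Var}(\chi_{it})=1$, and put
$$v=\operatorname{Var}(\phi_{it}),\qquad \sigma^2=\operatorname{dist}^2(\chi_{it},\mathcal H_{t-1}),\qquad \mathcal E_i=\operatorname{dist}^2(\phi_{it},\mathcal H_t).$$
Thus $\sigma^2$ is the one-step prediction error variance given the past of the whole common component. For $a,c>0$, define
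$$\gamma_0(a)=\exp\Big\{-\int\log(a+w)\,dm\Big\},\qquad \gamma_1(c)=\exp\Big\{-\int\log(c+1-w)\,dm\Big\}.$$

**Proposition 4.** *(a) Every real-time linear estimator of $\phi_{it}$ has mean square error at least $\mathcal E_i$, and*
$$\mathcal E_i\ge\underline{\mathcal E}(v,\sigma^2):=\sup_{a,c>0}\Big\{\frac{\sigma^2(1+a+c)}{\gamma_0(a)+\gamma_1(c)}-a(1-v)-cv-ac\Big\}. \tag{6}$$

*(b) If $\chi_t$ is a one-sided moving average of finitely many shocks, and $\{w>0\}$ and $\{w<1\}$ have positive measure, then $\mathcal E_i>0$.*

*(c) For the ideal gain, (6) is sharp. Let $\eta>0$, $0<v<1$ and*
$$0<\sigma^2\le\bar\sigma^2(v):=\Big(\frac v\alpha\Big)^{\alpha}\Big(\frac{1-v}{1-\alpha}\Big)^{1-\alpha}.$$
*There is a model satisfying Assumptions A and B, with $q=1$ and fixed $r$, whose first series has the following properties. Its common component has unit variance, its low-pass variance is within $\eta$ of $v$, its prediction error variance exceeds $\sigma^2-\eta$, and*
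$$\lim_{n\to\infty}\mathrm E(\tilde\phi_{1t}^{(r)}-\phi_{1t})^2<\underline{\mathcal E}(v,\sigma^2)+\eta .$$

*Proof.* In Appendix A.5.

The restriction $\sigma^2\le\bar\sigma^2(v)$ is automatic, by Kolmogorov's formula and Jensen's inequality. In GLP's model $\mathcal H_t$ is the past of the factors, so $\mathcal E_i$ does not depend on $n$. Part (b) thus rules out mean square consistency for every series with a nonzero common component. With Gaussian variables it also rules out consistency in probability.

For the ideal gain, $\gamma_0(a)=a^{\alpha-1}(1+a)^{-\alpha}$ and $\gamma_1(c)=c^{-\alpha}(1+c)^{\alpha-1}$. Taking $a=c$ small shows that $\sigma>0$ gives a positive lower bound, which depends only on $\sigma$ and $\alpha$. For quarterly data with a one-year cut-off, $\alpha=1/2$, and maximizing over $a=c$ gives
$$\mathcal E_i\ge\tfrac18\big(1-\sqrt{1-\sigma^4}\big).$$
Consistency for a given series is therefore possible only if the panel makes its common component almost perfectly predictable.

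## 5 Estimation in finite samples

We return to the ideal gain, and estimate $\phi_T$ from $x_1,\dots,x_T$, with $T\ge2$. Fix $\kappa>1$ and $K\ge1$. For $1\le q\le r\le n$, let $\mathcal P$ be the class of Gaussian models that satisfy Assumptions A and B and the following.

**Assumption C.** (i) $M\le\kappa r$ and $n/(\kappa r)\le\mu_r^\chi\le\mu_1^\chi\le\kappa n/r$. (ii) $\mathrm E\|\mathrm E(\xi_t\mid\xi_s,\,s\le t-h)\|^2\le Kn/h$ for all $h\ge1$.

The scale $n/r$ keeps the average variance of the series bounded. With $T_0=\lfloor T/2\rfloor$, compute
$$\hat\Gamma=\frac1{T_0}\sum_{t=1}^{T_0}x_tx_t',\qquad \hat\Gamma^w=\frac1{T_0}\sum_{s,t=1}^{T_0}w_{s-t}\,x_sx_t' .$$
Let $\tau=n/(\kappa r)$ and $f(y)=1/\max(y,\tau)$. Obtain $\hat A$ from $\hat\Gamma^wf(\hat\Gamma)$ by capping its singular values at $\kappa$, and set
$$\hat\phi_T=\hat Ax_T .$$
The filter needs $r$ and $\kappa$. It needs no spectral bandwidth and no choice of $q$ or $r_\phi$.

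**Proposition 5.** *There are constants $c,C>0$, depending only on $\kappa$, $K$ and $\theta_c$, such that*
$$\sup_{\mathcal P}\frac1n\mathrm E\|\hat\phi_T-\phi_T\|^2\le C\min\Big\{1,\ \frac qr\log\frac{2r}q+\frac rT+\frac rn\Big\}, \tag{7}$$
*and, for every measurable function $\phi_T^\dagger$ of $x_1,\dots,x_T$,*
$$\sup_{\mathcal P}\frac1n\mathrm E\|\phi_T^\dagger-\phi_T\|^2\ge c\min\Big\{1,\ \frac qr\log\frac{2r}q+\frac rT\Big\}. \tag{8}$$
*In particular, $\hat\phi_T$ attains the minimax rate whenever $n\ge\min(T,r^2/q)$.*

*Proof.* In Appendix A.6.

Under the last condition, uniform consistency is possible if and only if $q/r\to0$ and $r/T\to0$. For bounded $q$ and $n\ge T$, the most favourable panels have $r$ of order $(T\log T)^{1/2}$. Their minimax mean square error is of order $(\log T/T)^{1/2}$.

## 6 Conclusions

A growing cross-section removes the idiosyncratic noise, but with a fixed number of autoregressive factors it leaves a positive filtering error. Smooth generalized principal components become consistent when the panel is rich in leads and lags of a few shocks. For first-order factors they then lose only a factor of two against the best real-time filter, and a feasible cross-sectional filter attains the minimax rate.

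Three questions remain open here. Bounds (7) and (8) need not match when $n<\min(T,r^2/q)$. The halving in Proposition 3 is proved for known second moments. Finally, we have not analysed GLP's sample implementation by dynamic principal components, or their regression of GDP growth on the smooth factors.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $N=\Lambda'(\Gamma_0^x)^{-1}\Lambda$. From $\Lambda\Lambda'\le\Gamma_0^x\le\Lambda\Lambda'+KI_n$ we get
$$(1-\epsilon)I_r\le N\le I_r. \tag{9}$$
The numbers $\mu_1^*,\dots,\mu_r^*$ are the eigenvalues of $Q^{1/2}NQ^{1/2}$, and the other $\mu_j^*$ vanish. Monotonicity of eigenvalues gives the first claim, and hence $|\mu_j^*-\nu_j|\le\epsilon$.

Since $(\Gamma_0^x)^{-1}=\sum_jz_jz_j'$, the loss is the sum of the mean square errors of the coordinates $z_j'\phi_t$. We have
$$\operatorname{Var}(z_j'x_t)=1,\qquad \operatorname{Var}(z_j'\phi_t)=\operatorname{Cov}(z_j'\phi_t,z_j'x_t)=\mu_j^* .$$
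For $j\le k$ the two estimators have coordinates $\mu_j^*z_j'x_t$ and $z_j'x_t$. For $j>k$ their coordinates are zero. Therefore
$$\mathcal L(\tilde\phi_t^{(k)})=\sum_{j\le k}\mu_j^*(1-\mu_j^*)+\sum_{j>k}\mu_j^*,\qquad \mathcal L(\bar\phi_t^{(k^*)})=\sum_j\min(\mu_j^*,1-\mu_j^*).$$
Each summand is a 1-Lipschitz function of $\mu_j^*\in[0,1]$. Replacing $\mu_j^*$ by $\nu_j$ thus changes either expression by at most $r\epsilon$, which proves (1). Inequality (2) follows from $\nu(1-\nu)\le\min(\nu,1-\nu)\le2\nu(1-\nu)$ on $[0,1]$. ∎

### A.2 Two lemmas

Write $g_t=w_0F_t+g_t^++g_t^-$, where $g_t^\pm=\sum_{k\ge1}w_kF_{t\pm k}$.

**Lemma 1.** *Under Assumption B, the part of $g_t$ that depends on $u_{t+1},u_{t+2},\dots$ is $g_t^+-GF_t$. Its mean square is $\ell/2$.*

*Proof.* The projection of $F_{t+k}$ on the shocks up to time $t$ is $D^kF_t$, which gives the first claim.

We have $\mathrm E(g_t^+F_t')=G$ and $\mathrm E(g_t^-F_t')=G'$. Hence $Q=w_0I+G+G'$, and
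$$g_t-QF_t=(g_t^+-GF_t)+(g_t^--G'F_t).$$
The first term depends only on future shocks, and the second only on current and past shocks. They are therefore orthogonal. Their mean squares are $\mathrm E\|g_t^+\|^2-\|G\|^2$ and $\mathrm E\|g_t^-\|^2-\|G'\|^2$. These coincide, because
$$\mathrm E\|g_t^\pm\|^2=\int\Big|\sum_{k\ge1}w_ke^{\pm\imath k\theta}\Big|^2\operatorname{tr}S^F\,dm$$
and the $w_k$ are real. Their sum is $\ell$. ∎

**Lemma 2.** *Let $F_t=\sum_{j\ge0}C_ju_{t-j}$, with $u_t\sim\mathrm{WN}(0,I_q)$, $q\le r$, $\operatorname{Var}(F_t)=I_r$ and $M<\infty$. The part of $g_t$ that depends on $u_{t+1},u_{t+2},\dots$ has mean square at most $\frac q{2\pi^2}\{\log(M/q)+11\}$.*

*Proof.* For a real square-summable sequence $c=(c_k)_{k\ge1}$, put
$$|c|_*^2=\sum_{i\ge0}\Big\|\sum_{j\ge0}c_{i+j+1}C_j\Big\|^2 .$$
This is the mean square of the part of $\sum_kc_kF_{t+k}$ that depends on future shocks. Thus $|\cdot|_*$ is a seminorm, $|c|_*^2\le M\sum_kc_k^2$, and we must bound $|w|_*^2$.

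Let $\Pi=(\operatorname{tr}C_j'C_l)_{j,l\ge0}$, and let $C_{j,a}$ be column $a$ of $C_j$. Since $\sum_jC_{j,a}C_{j,a}'\le I_r$, every square-summable $y$ satisfies
$$y'\Pi y=\sum_{a=1}^q\Big\|\sum_jy_jC_{j,a}\Big\|^2\le q\|y\|^2 .$$
For exponentially decaying $c$, we have $|c|_*^2=\operatorname{tr}(H_c\Pi H_c)$, where $H_c=(c_{i+j+1})_{i,j\ge0}$ is the Hankel matrix of $c$.

Take $0<\eta<h$, and set $c_k=w_ke^{-kh}$ and $d_k=w_k(e^{-k\eta}-e^{-kh})$. With $\|\cdot\|_1$ the trace norm,
$$|c+d|_*^2\le q\|H_c\|^2+M\sum_kd_k^2+2q\|H_cH_d\|_1. \tag{10}$$
For the first term,
$$\|H_c\|^2=\sum_{k\ge1}\frac{1-\cos2k\theta_c}{2\pi^2k}\,e^{-2kh}\le\frac1{2\pi^2}\log\frac{1+e^{-2h}}{1-e^{-2h}}\le\frac1{2\pi^2}\log\Big(1+\frac1h\Big).$$
For the second, $|d_k|\le\pi^{-1}\min(h,1/k)$, so $\sum_kd_k^2\le2h/\pi^2$.

For the third, let $v_s=(e^{(j+1/2)(\imath\theta_c-s)})_{j\ge0}$. Comparing entries, with the prime denoting the unconjugated transpose,
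$$H_c=\frac1\pi\int_h^\infty\operatorname{Im}(v_sv_s')\,ds,\qquad H_d=\frac1\pi\int_\eta^h\operatorname{Im}(v_tv_t')\,dt .$$
Both $|v_s'v_t|$ and $|\bar v_s'v_t|$ are at most $\sum_je^{-(j+1/2)(s+t)}\le1/(s+t)$. In particular $\|v_s\|^2\le1/(2s)$. Expand the product of the imaginary parts into four rank-one terms, each with a coefficient of modulus $1/4$. This gives
$$\|H_cH_d\|_1\le\frac1{\pi^2}\int_h^\infty\!\!\int_0^h\frac{dt\,ds}{2\sqrt{st}\,(s+t)}\le\frac1{2\pi^2}\int_h^\infty s^{-3/2}ds\int_0^ht^{-1/2}dt=\frac2{\pi^2}.$$

As $\eta\to0$, $c+d$ converges to $(w_k)_{k\ge1}$ in $\ell^2$. Choosing $h=q/(4M)$ in (10), we obtain
$$|w|_*^2\le\frac q{2\pi^2}\{\log(1+4M/q)+9\}.$$
The claim follows because $M\ge q$ and $\log5<2$. ∎

### A.3 Proof of Proposition 2

Let $J(\theta,\theta')=\operatorname{tr}\{S^F(\theta)S^F(\theta')\}\ge0$. Since $I-Q=\int_{B^c}S^F\,dm$,
$$\ell=\int_B\int_{B^c}J\,dm\,dm. \tag{11}$$

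**(a)** Integrating over the whole circle,
$$\int J(\theta,\theta')\,dm(\theta')\le M,\qquad \iint\{1-\cos(\theta-\theta')\}J\,dm\,dm=r-\|\Gamma_1^F\|^2=\delta .$$
Let $0<y\le1$. The points of $B$ within distance $\pi y$ of $B^c$ have measure at most $y$, and contribute at most $My$ to (11). On the rest of the domain, $1-\cos(\theta-\theta')\ge1-\cos\pi y\ge2y^2$. Hence $\ell\le My+\delta/(2y^2)$. Take $y=(\delta/M)^{1/3}$, or let $y\to0$ if $\delta=0$.

**(b)** The upper bound follows from Lemmas 1 and 2. For the lower bound, note that $[D\ \ R]$ has orthonormal rows. Complete it to an orthogonal matrix
$$O=\begin{pmatrix}D&R\\P&\Theta_0\end{pmatrix}.$$
For $z=e^{-\imath\theta}$, put $b(z)=(I-zD)^{-1}R$ and $\Theta(z)=\Theta_0+zPb(z)$. Then $S^F=bb^*$ and
$$O\begin{pmatrix}zb(z)\\I_q\end{pmatrix}=\begin{pmatrix}b(z)\\\Theta(z)\end{pmatrix}.$$
As $O$ preserves inner products,
$$(1-\bar zz')\,b(z)^*b(z')=I_q-\Theta(z)^*\Theta(z').$$
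Taking $z'=z$ shows that $\Theta(z)$ is unitary. It follows that
$$J=\|b(z)^*b(z')\|^2=\frac{\|\Theta(z)-\Theta(z')\|^2}{|z-z'|^2}\ge\frac14\|\Theta(z)-\Theta(z')\|^2 .$$
The function $\tilde\Theta=\Theta-\Theta_0$ has mean zero. The last $q$ columns of $O$ have unit length, so $\int\|\tilde\Theta\|^2dm=q-\|\Theta_0\|^2=\|R\|^2=\delta$. By (11),
$$4\ell\ge(1-\alpha)\int_B\|\tilde\Theta\|^2dm+\alpha\int_{B^c}\|\tilde\Theta\|^2dm+2\Big\|\int_B\tilde\Theta\,dm\Big\|^2\ge\min(\alpha,1-\alpha)\,\delta .$$

**(c)** Choose integers $m_1,\dots,m_q\ge\lfloor r/q\rfloor$ with sum $r$. Let $F_t$ list the variables $u_{a,t-j}$, for $0\le j<m_a$ and $a\le q$. Assumption B holds with $D$ nilpotent, and $\operatorname{tr}S^F\equiv r$. The matrix $Q$ is block diagonal with blocks $(w_{i-j})$. Block $a$ contributes to $\ell$ the amount
$$2\sum_{k\ge1}\min(k,m_a)\,w_k^2\ge\frac1{\pi^2}\sum_{k=1}^{m_a}\frac{1-\cos2k\theta_c}k .$$
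The terms of the last sum are nonnegative, and the first is $2\sin^2\theta_c$. Also $\sum_{k\le m_a}1/k\ge\log(m_a+1)\ge\log(r/q)$. The partial sums of $\cos2k\theta_c$ are bounded by $1/\sin\theta_c$. By summation by parts, so are those of $k^{-1}\cos2k\theta_c$. This proves (5).

**(d)** Sufficiency follows from (2) and part (a). Both losses are at least $\ell-r\epsilon$, so necessity follows from the lower bound in (4). The rate follows from (1) and the upper bound in (4). Sharpness follows from (1) and (5), on letting $r/q\to\infty$ with $\epsilon=o(q/r)$. ∎

### A.4 Proof of Proposition 3

**(a)** The vector $g_t^+-GF_t$ is orthogonal to $x_s$ for $s\le t$, and to the remaining part of $g_t$. Every real-time linear estimator therefore has loss at least $\operatorname{tr}\{N\operatorname{Var}(g_t^+-GF_t)\}$. By (9) and Lemma 1, this is at least $(1-\epsilon)\ell/2$.

Next, $\phi_t-\check\phi_t=\Lambda(g_t^+-GF_t-\zeta_t)$, where
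$$\zeta_t=(w_0I+G)\Lambda^+\xi_t+\sum_{k\ge1}w_k\Lambda^+\xi_{t-k}.$$
By (9) and orthogonality, the loss is at most $\ell/2+\mathrm E\|\zeta_t\|^2$. The spectral density of $\Lambda^+\xi_t$ is at most $\epsilon I_r$, so
$$\mathrm E\|\zeta_t\|^2\le\epsilon\Big(\|w_0I+G\|^2+r\sum_{k\ge1}w_k^2\Big).$$
Now $(w_0I+G)F_t$ is a projection of $\sum_{k\ge0}w_kF_{t+k}$, which gives $\|w_0I+G\|^2\le M\sum_{k\ge0}w_k^2$. Using $r\le M$, we get $\mathrm E\|\zeta_t\|^2\le\alpha M\epsilon$.

**(b)** The process $F_t$ is purely non-deterministic and its spectral density has rank at most $q$. Its Wold representation thus has at most $q$ shocks. The bound of Lemma 2 is increasing in $q$ for $q\le M$, so it bounds the mean square distance of $g_t$ from the past of $F_t$.

Approximate the projection of $g_t$ on that past by a finite sum $\sum_jA_jF_{t-j}$, and use the estimator $\Lambda\sum_jA_j\Lambda^+x_{t-j}$. The idiosyncratic contribution tends to zero with $\epsilon$. The claim follows from $N\le I_r$. ∎

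### A.5 Proof of Proposition 4

Let $\mathcal T_f$ be the Toeplitz operator on $\ell^2(\mathbb N_0)$ with even symbol $f$, and let $\iota$ be the first unit vector. We use the Szegő–Kolmogorov formula (Grenander and Szegő, 1958) in the following form. If $f$ is bounded and bounded below by a positive constant, then
$$\langle\mathcal T_f^{-1}\iota,\iota\rangle=\Big(\inf_{b_0=1}\langle\mathcal T_fb,b\rangle\Big)^{-1}=\exp\Big(-\int\log f\,dm\Big). \tag{12}$$

**(a)** A real-time linear estimator lies in the orthogonal sum of $\mathcal H_t$ and the span of the idiosyncratic variables. The latter is orthogonal to $\phi_{it}$, so the error is at least $\mathcal E_i$.

Let $W$ be the filter with gain $w$, acting on the closed span of all the $\chi_{js}$. It is self-adjoint and $0\le W\le1$. Let $\mathcal T$ be its compression to $\mathcal H_t$, and put $y=\chi_{it}$. Since $\operatorname{Cov}(\phi_{it},\chi_{js})=\langle Wy,\chi_{js}\rangle$, the projection of $\phi_{it}$ on $\mathcal H_t$ is $\mathcal Ty$. Hence
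$$v=\langle\mathcal Ty,y\rangle,\qquad \mathcal E_i=\langle\mathcal T(1-\mathcal T)y,y\rangle .$$

Inequality (6) is trivial if $\sigma=0$. Otherwise let $\varepsilon_s\in\mathcal H_s\ominus\mathcal H_{s-1}$ be the standardized prediction error of $\chi_{is}$. This is a white noise, and $\langle y,\varepsilon_t\rangle=\sigma$. The variable $W\varepsilon_s$ is a two-sided moving average of this noise, and projection on $\mathcal H_t$ deletes exactly the terms dated after $t$. The span of $\varepsilon_t,\varepsilon_{t-1},\dots$ is therefore invariant under the self-adjoint operator $\mathcal T$, which acts on it as $\mathcal T_w$.

Put $p(\lambda)=(\lambda+a)(1+c-\lambda)$. Partial fractions and (12) give
$$\langle p(\mathcal T)^{-1}\varepsilon_t,\varepsilon_t\rangle=\frac{\gamma_0(a)+\gamma_1(c)}{1+a+c}. \tag{13}$$
On the other hand, $\langle p(\mathcal T)y,y\rangle=\mathcal E_i+a(1-v)+cv+ac$. By the Cauchy–Schwarz inequality, the product of these two quantities is at least $\langle y,\varepsilon_t\rangle^2=\sigma^2$. This is (6).

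**(b)** If $\mathcal E_i=0$, then $\mathcal T(1-\mathcal T)y=0$. The elements $y_0=(1-\mathcal T)y$ and $y_1=\mathcal Ty$ of $\mathcal H_t$ then satisfy
$$\langle Wy_0,y_0\rangle=0,\qquad \langle(1-W)y_1,y_1\rangle=0 .$$
Each is thus a one-sided moving average whose transfer function vanishes on a set of positive measure. By the uniqueness theorem of F. and M. Riesz, a function in the Hardy space $H^2$ with this property is zero. So $y=y_0+y_1=0$, contrary to $\operatorname{Var}(y)=1$.

**(c)** Let $\beta$ be the spectral measure of $\mathcal T_w$ at $\iota$. By (12),
$$\int\frac{d\beta(\lambda)}{a+\lambda}=a^{\alpha-1}(1+a)^{-\alpha}.$$
Hence $\beta$ is the Beta$(\alpha,1-\alpha)$ law, with support $[0,1]$.

Let $\mathcal C\subset\mathbb R^4$ consist of the points $(y_0,y_1,e,s)$ for which some nonnegative $h\in L^1(\beta)$ satisfies
$$y_0=\int(1-\lambda)h\,d\beta,\quad y_1=\int\lambda h\,d\beta,\quad e\ge\int\lambda(1-\lambda)h\,d\beta,\quad s\le\Big(\int\sqrt h\,d\beta\Big)^2 .$$
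The last functional is concave and homogeneous of degree one in $h$, so $\mathcal C$ is a convex cone.

The number $\underline{\mathcal E}=\underline{\mathcal E}(v,\sigma^2)$ is nonnegative, as we see by letting $a,c\to0$. It is finite, by part (a) applied to a single series with spectral density $v/\alpha$ on $B$ and $(1-v)/(1-\alpha)$ on $B^c$, whose prediction error variance is $\bar\sigma^2(v)$.

We claim that $y^*=(1-v,v,\underline{\mathcal E},\sigma^2)$ lies in the closure of $\mathcal C$. By the separation theorem, it suffices to show that any linear form
$$A_0y_0+A_1y_1+A_2e-A_3s$$
that is nonnegative on $\mathcal C$ is nonnegative at $y^*$. Such a form has $A_2,A_3\ge0$. The polynomial
$$p(\lambda)=A_0(1-\lambda)+A_1\lambda+A_2\lambda(1-\lambda)$$
is nonnegative on $[0,1]$, so $A_0,A_1\ge0$. By increasing $A_0$ and $A_1$ slightly and passing to the limit, we may assume that both are positive. The choice $h=p^{-2}$ then gives $A_3\le(\int p^{-1}d\beta)^{-1}$. There are two cases.

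- If $A_2>0$, scale so that $A_2=1$. Then $p=(\lambda+a)(1+c-\lambda)$ for some $a,c>0$. The form at $y^*$ equals $\underline{\mathcal E}+a(1-v)+cv+ac-A_3\sigma^2$. This is nonnegative by (13) and the definition of $\underline{\mathcal E}$.
- If $A_2=0$, then (12) gives $A_3\le A_0^{1-\alpha}A_1^\alpha$. The weighted arithmetic–geometric mean inequality gives $A_0(1-v)+A_1v\ge A_0^{1-\alpha}A_1^\alpha\bar\sigma^2(v)\ge A_3\sigma^2$.

This proves the claim. Take a point of $\mathcal C$ close to $y^*$, with associated function $h$, and set $b=\sqrt h(\mathcal T_w)\iota$. The four integrals defining $\mathcal C$ equal
$$\langle(1-\mathcal T_w)b,b\rangle,\quad \langle\mathcal T_wb,b\rangle,\quad \langle\mathcal T_w(1-\mathcal T_w)b,b\rangle,\quad b_0^2 .$$
All four are continuous in $b$. After truncation and normalization, we obtain a finitely supported unit vector $b$ with
$$|\langle\mathcal T_wb,b\rangle-v|<\eta,\qquad b_0^2>\sigma^2-\eta,\qquad \langle\mathcal T_w(1-\mathcal T_w)b,b\rangle<\underline{\mathcal E}+\eta .$$

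Let $F_t=(u_t,\dots,u_{t-r+1})'$, with $r$ exceeding the largest index in the support of $b$. Let the first row of $\Lambda$ be $b'$, let the other rows cycle through the unit vectors, and let $\xi_t\sim\mathrm{WN}(0,I_n)$. The first series has low-pass variance $\langle\mathcal T_wb,b\rangle$ and prediction error variance $b_0^2$.

The estimator $\tilde\phi_t^{(r)}=\Gamma_0^\phi(\Gamma_0^x)^{-1}x_t$ has error covariance $\Lambda(Q-QNQ)\Lambda'$, and $N\to I_r$ by (9). The limiting error for the first series is therefore $\langle\mathcal T_wb,b\rangle-\|P_r\mathcal T_wb\|^2$, where $P_r$ retains the first $r$ coordinates. As $r\to\infty$ this converges to $\langle\mathcal T_w(1-\mathcal T_w)b,b\rangle$. Any sufficiently large fixed $r$ completes the proof. ∎

### A.6 Proof of Proposition 5

Constants $c$ and $C$ may change from line to line. Assumption C and $r\le n$ give $\operatorname{tr}S^x\le Cn$ and $\|\Gamma_0^x\|_{op}\le Cn/r$.

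**Upper bound: sample moments.** Let $X_i=(x_{i1},\dots,x_{iT_0})'$, with covariance matrix $V_i$. Let $W_0=(w_{s-t})_{s,t\le T_0}$, so that $\|W_0\|_{op}\le1$. For Gaussian vectors,
$$\operatorname{Var}(X_i'W_0X_j)\le2\operatorname{tr}(W_0V_iW_0V_j).$$
The matrix $\sum_iV_i$ is Toeplitz with symbol $\operatorname{tr}S^x$, so its operator norm is at most $Cn$. Summing over $i$ and $j$,
$$\mathrm E\|\hat\Gamma^w-\mathrm E\hat\Gamma^w\|^2\le Cn^2/T .$$

Further, $\mathrm E\hat\Gamma^w=\int\tilde w\,S^x\,dm$, where $\tilde w$ has coefficients $(1-|k|/T_0)_+w_k$. Parseval's identity gives $\int(w-\tilde w)^2dm\le C/T$. Since $\|S^x\|\le\operatorname{tr}S^x\le Cn$,
$$\Big\|\mathrm E\hat\Gamma^w-\int_BS^x\,dm\Big\|^2\le Cn^2/T .$$
Finally, $\|\int_BS^x\,dm-\Gamma_0^\phi\|^2\le nK^2$. The same arguments apply with $w\equiv1$. Thus
$$\mathrm E\|\hat\Gamma^w-\Gamma_0^\phi\|^2+\mathrm E\|\hat\Gamma-\Gamma_0^\chi\|^2\le C(n^2/T+n). \tag{14}$$

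**Upper bound: the filter.** Put $A=\Lambda Q\Lambda^+$. Since $\mu_r^\chi\ge\tau$, we have $A=\Gamma_0^\phi f(\Gamma_0^\chi)$. Also $\|A\|_{op}\le(\mu_1^\chi/\mu_r^\chi)^{1/2}\le\kappa$. Capping singular values is the Frobenius projection on a convex set that contains $A$, so it does not increase the distance from $A$.

The function $f$ is bounded by $\tau^{-1}$ and has Lipschitz constant $\tau^{-2}$. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm. Indeed, if $Y$ and $Y^\circ$ have eigenpairs $(y_i,p_i)$ and $(y_j^\circ,p_j^\circ)$, then
$$\|f(Y)-f(Y^\circ)\|^2=\sum_{i,j}\{f(y_i)-f(y_j^\circ)\}^2(p_i'p_j^\circ)^2 .$$
It follows that
$$\|\hat A-A\|\le\tau^{-1}\|\hat\Gamma^w-\Gamma_0^\phi\|+\mu_1^\chi\tau^{-2}\|\hat\Gamma-\Gamma_0^\chi\|.$$
By (14),
$$\mathrm E\|\hat A-A\|^2\le Cr^2(1/T+1/n). \tag{15}$$

**Upper bound: the last observation.** Let $h=T-T_0\ge T/2$ and
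$$x_T^\circ=\mathrm E(x_T\mid F_s,\xi_s,\ s\le T_0).$$
As $\|D\|_{op}\le1$, the norms $\|D^k\|$ are nonincreasing. By Parseval's identity,
$$(2h+1)\|D^h\|^2\le\sum_{k\in\mathbb Z}\|\Gamma_k^F\|^2\le\int(\operatorname{tr}S^F)^2dm\le Mr .$$
Together with Assumption C, this gives
$$\mathrm E\|x_T^\circ\|^2\le\mu_1^\chi\|D^h\|^2+Kn/h\le Cnr/T .$$
The vector $x_T-x_T^\circ$ is independent of $\hat A$ and has covariance at most $\Gamma_0^x$. Using (15) for this vector, and $\|\hat A-A\|_{op}\le2\kappa$ for $x_T^\circ$,
$$n^{-1}\mathrm E\|(\hat A-A)x_T\|^2\le C(r/T+r/n).$$

Now write
$$\phi_T-\hat\phi_T=\Lambda(g_T-QF_T)-A\xi_T-(\hat A-A)x_T .$$
The first term has mean square at most $\kappa n\ell/r$, and $\ell\le Cq\log(2r/q)$ by (4). The second has mean square at most $K\|A\|^2\le K\kappa^2r$. The risk is also bounded by a constant, because $\|\hat A\|_{op}\le\kappa$. This proves (7).

**Lower bound: future shocks.** Take the factor process of Proposition 2(c), with Gaussian shocks. Let the $\xi_{it}$ be independent standard normal, and choose $\Lambda_0$ with $\Lambda_0'\Lambda_0=(n/r)I_r$. This model belongs to $\mathcal P$. The shocks after $T$ are independent of the sample. By Lemma 1 and (5), every estimator has risk at least
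$$\frac\ell{2r}\ge c\,\frac qr\log\frac{2r}q. \tag{16}$$

**Lower bound: unknown loadings.** Keep the same factors and noise, and let $\Lambda=\Lambda_0+\Delta$, where $\Delta$ has independent $N(0,s^2)$ entries. Put $\eta=1-\kappa^{-1/2}$. The model belongs to $\mathcal P$ on the event
$$\mathcal G=\{\|\Delta\|_{op}\le\eta\sqrt{n/r}\}.$$
We have $\mathrm E\|\Delta\|_{op}\le s(\sqrt n+\sqrt r)\le2s\sqrt n$ (Davidson and Szarek, 2001). With $s=\eta/(1152\sqrt{T+r})$, Markov's inequality gives $\Pr(\mathcal G^c)\le1/576$.

Condition on the sample and on the entire path of the shocks. The rows of $\Lambda$ are then independent Gaussian vectors with covariance $\Omega^{-1}$, where
$$\Omega=s^{-2}I_r+\sum_{t=1}^TF_tF_t' .$$
Hence $\phi_T^\dagger-\phi_T$ is conditionally Gaussian with covariance $VI_n$, where
$$V=g_T'\Omega^{-1}g_T\ge\frac{\|g_T\|^4}{g_T'\Omega g_T}.$$

In this model $\mathrm E\|g_T\|^2=\alpha r$. Put $U_t=\mathrm E(g_TF_t')$. Isserlis' formula gives
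$$\mathrm E(g_T'F_t)^2=\alpha r+(\operatorname{tr}U_t)^2+\operatorname{tr}(U_t^2).$$
By Parseval's identity, both $\sum_t(\operatorname{tr}U_t)^2$ and $\sum_t\|U_t\|^2$ are at most $\int_B(\operatorname{tr}S^F)^2dm=\alpha r^2$. Therefore
$$\mathrm E(g_T'\Omega g_T)\le\alpha r(s^{-2}+T+2r)\le Cr(T+r).$$

Any Gaussian vector $Y$, centred or not, satisfies $\mathrm E\|Y\|^4\le3(\mathrm E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(\|Y\|^2\ge\tfrac12\mathrm E\|Y\|^2\big)\ge\tfrac1{12}. \tag{17}$$
Apply (17) to $g_T$, and Markov's inequality at level $1/24$ to $g_T'\Omega g_T$. We find that $V\ge cr/(T+r)$ with probability at least $1/24$.

Now apply (17) conditionally to $\phi_T^\dagger-\phi_T$. With probability at least $1/288$,
$$n^{-1}\|\phi_T^\dagger-\phi_T\|^2\ge cr/(T+r).$$
This event intersects $\mathcal G$ in an event of probability at least $1/576$. The supremum of the risk over $\mathcal P$ is at least the expected loss restricted to $\mathcal G$, and so it is at least $cr/(T+r)$. Combining this with (16) proves (8).

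Finally, $n\ge\min(T,r^2/q)$ implies $r/n\le\max(r/T,q/r)$. The right-hand sides of (7) and (8) are then of the same order. ∎
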